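# Emergent Memories as Spin-Glass States: A Barrier Law for the Epanechnikov Energy with Random Spherical Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

The log-sum-ReLU (LSR) energy can store its patterns exactly while creating further local minima, called emergent memories. We determine the depth and stability of the deepest ones for $M$ independent uniform patterns on the sphere of radius $\sqrt d$. We assume $d\ll M\le e^{d/20}$ and a squared kernel radius $d-a$, with $a\ge0$ fixed. In this regime every pattern is stored exactly, but the bottom of the landscape is a spin glass with full replica symmetry breaking. Our main result is a sharp law for its barriers. As $d\to\infty$ and then $b\to0$, the number of nearly deepest memories with normalized barrier at least $b$ is $b^{-(1/3+o(1))d}$ with high probability. Nearly deepest memories with nonvanishing barriers also realize, to any fixed accuracy, every finite ultrametric tree with overlaps in an interval $[q_*,1)$. The exponent $1/3$ comes from the kink of the Epanechnikov kernel.

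## 1 Emergent Memories and Their Energy Landscape

A Dense Associative Memory [2] encodes patterns $\xi_1,\dots,\xi_M\in\mathbb R^d$ in an energy function and answers a query by descending to a local minimum. Hoover et al. [1] built such an energy from the Epanechnikov kernel:

$$
E_\beta(x)=-\frac1\beta\log\Big(\epsilon_0+\sum_{\mu=1}^M\big(1-\tfrac\beta2\|x-\xi_\mu\|^2\big)_+\Big).\tag{1}
$$

Here $\beta$ is an inverse temperature and $\epsilon_0\ge0$ is a constant. This LSR energy can keep every pattern as an exact minimum and have novel minima as well, a property named *global emergence* in [1].

The classical Hopfield network also has extra minima, namely mixture states and spin-glass states [3]. Its free energy was recently identified in [4]. Hoover et al. distinguish emergent memories from these states, and assert that Euclidean similarity excludes spin-glass states. They show that emergent memories are centroids of subsets of patterns and bound their number. Balasubramanian and Shi [5] realize all $2^M-1$ subsets with designed patterns, and obtain a Poisson count for sparse random patterns on a fixed manifold. Thermal retrieval of the stored patterns is studied in [6].

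These results do not say how deep emergent memories are, or how hard they are to escape. The Hessian does not answer this: it is positive definite at every LSR memory, however small the surrounding well. We therefore ask: *how many emergent memories are protected by a barrier of a given height, and how are the deepest of them arranged?*

Spin-glass theory offers partial answers for smooth Gaussian landscapes. Their ground-state energy is known [7, 8], and ultrametric trees of near-optimal *points* can be constructed [9, 10]. These points need not be local optima. Under full replica symmetry breaking (RSB), near-optimal points are in fact marginally stable [11]. Critical points have been counted in expectation [12] and, for pure models at low energies, with high probability [13]. Related non-Gaussian landscapes are treated in [14, 15]. We know of no earlier count of LSR memories by barrier height.

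For random spherical patterns at large load, with $2/\beta=d-a$, our contributions are the following.

- **A sharp barrier law.** Theorem 1 gives upper and lower bounds on the number of deep memories with barrier at least $b$. Their $d$-th roots agree up to powers of $\log(1/b)$.
- **Ultrametric trees of stable memories.** Theorem 2 constructs trees of any finite height whose leaves are true local minima, nearly deepest and protected by barriers.
- **A spin-glass phase with exact storage.** Propositions 1 and 2 show that the ground state obeys a Parisi formula with full RSB. In this sense, spin-glass states do occur in the LSR energy.

The ground-state formula follows from [7] by an interpolation of the type used in [16, 17]. The main new work is the construction of wells. We modify Subag's Hessian ascent [9], using third derivatives to keep the gradient small along exponentially many paths. We then apply a second-moment argument modeled on those for level sets of rough Gaussian fields [18].

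## 2 Spherical Spin Glasses and the Roughness of the ReLU

Throughout the paper we make the following assumption.

**Assumption A.** The patterns are independent and uniform on the sphere of radius $\sqrt d$. As $d\to\infty$, we have $M/d\to\infty$, $M\le e^{d/20}$, and $2/\beta=d-a$ for a fixed $a\ge0$.

We write "whp" for "with probability tending to one as $d\to\infty$". Expanding the squares in (1) gives $E_\beta=-\beta^{-1}\log(\epsilon_0+\beta F)$, where

$$
F(x)=\sum_{\mu=1}^M\Big(\langle\xi_\mu,x\rangle-\frac{\|x\|^2+a}2\Big)_+ .
$$

Let $Z$ be standard normal. At $\|x\|=s$, the mean of $F/M$ tends to $f(s)=\mathbb E\big(sZ-\frac{s^2+a}2\big)_+$. This function is strictly log-concave (Appendix B.2). Its maximizer $\rho$ and the threshold $t=(\rho^2+a)/(2\rho)>0$ satisfy

$$
\rho=\mathbb E[Z\mid Z>t],\qquad a=\rho(2t-\rho).\tag{2}
$$

The mean landscape is constant on the sphere of radius $\rho$, so fluctuations decide where the memories lie. Their covariance is described by

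$$
\nu(q)=\operatorname{Cov}\big((Z-t)_+,(Z'-t)_+\big)=\sum_{p\ge1}\nu_pq^p,
$$

where $Z,Z'$ are standard normals with correlation $q$. Gaussian differentiation gives

$$
\nu'(q)=\mathbb P(Z>t,\,Z'>t),\qquad \nu''(q)=\frac{e^{-t^2/(1+q)}}{2\pi\sqrt{1-q^2}}.\tag{3}
$$

In particular $\nu_1>0$. For $p\ge2$, the coefficient $\nu_p$ is a positive multiple of the squared Hermite polynomial $\mathrm{He}_{p-2}(t)^2$. Hence $\nu_2,\nu_3>0$, and no two consecutive coefficients vanish. Karamata's Tauberian theorem applied to (3) gives $\sum_{p\le N}p(p-1)\nu_p\sim c\sqrt N$. Consequently

$$
\sum_{N<p\le2N}\nu_p\asymp N^{-3/2}\qquad(N\ge1).\tag{4}
$$

The *spherical spin glass with mixture $\nu$* is the process $H=\sum_pH_p$ on the unit sphere $\mathbb S$. Here $H_p(x)=\sqrt{\nu_p/d}\,\langle G^{(p)},x^{\otimes p}\rangle$, and the tensors $G^{(p)}$ have independent standard normal entries. Its covariance is $\nu(\langle u,v\rangle)/d$. The model is *rough*: $\nu'(1)$ is finite but $\nu''(1)=\infty$.

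For $q\in(0,1]$, define

$$
V_*(q)=\inf_\phi\ \frac12\Big(\nu_1\phi(0)+\int_0^q\big(\nu''\phi+\phi^{-1}\big)\Big),\qquad V_*=V_*(1).\tag{5}
$$

The infimum is over continuous, concave, nonincreasing $\phi\ge0$. We use the following form of the zero-temperature Parisi formula.

**Fact** ([7, Theorem 1]; see also [8]). *For a polynomial mixture, the maximum of $H$ on $\{\|x\|^2=q\}$ converges in probability to the value (5) for that mixture.*

In [7] the external field is $\sqrt{\nu_1}$, and the case $q<1$ follows by rescaling. For $q=1$, the *Parisi measure* of the minimizer $\phi$ is defined by $\pi([0,s])=-\phi'(s+)$. Full RSB holds when its support contains an interval.

**Proposition 1.** *For the mixture (3) and $q=1$, problem (5) has a unique minimizer. The support of $\pi$ contains a maximal interval $[q_*,1)$ with $0<q_*<1$, and*

$$
V_*(q)=V_*-\int_q^1\sqrt{\nu''}\qquad(q_*\le q\le1).\tag{6}
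$$

*Moreover, there is $a_c\in(0,\infty)$ such that the support is connected if and only if $a\le a_c$. In that case $q_*$ is the unique root of $q\nu''(q)=\nu'(q)$ in $(0,1)$, and*

$$
V_*=q_*\sqrt{\nu''(q_*)}+\int_{q_*}^1\sqrt{\nu''}.
$$

All proofs are in Appendix B.

## 3 A Barrier Law and a Hierarchy for Emergent Memories

**Definition 1 (Depth and overlap).** A *memory* is a local maximum of $F$ at which $F>0$. The *depth* of a state $x$ is

$$
V(x)=\frac{F(x)-\max_y\mathbb EF(y)}{\rho\sqrt{Md}}.
$$

Deeper states have lower LSR energy. The *overlap* of two states is the cosine of the angle between them.

**Definition 2 (Barrier).** The *barrier* of a memory $x$ is the infimum of $V(x)-\min_\gamma V$ over continuous paths $\gamma$ in $\mathbb R^d$ from $x$ to a strictly deeper state. It is infinite if there is no deeper state. We write $N(v,b)$ for the number of memories with depth at least $v$ and barrier at least $b$.

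We first locate the bottom of the landscape.

**Proposition 2.** *Under Assumption A, the following hold whp.*

(a) *Every stored pattern is a memory, and $E_\beta$ has a positive definite Hessian at every memory.*

(b) *Every memory of nonnegative depth has norm $\rho+o(1)$ and is the centroid of $(\mathbb P(Z>t)+o(1))M$ patterns.*

(c) $\max_xV(x)=V_*+o(1)$.

The memories in (b) are at distance $\sqrt d-O(1)$ from all stored patterns, so they are globally emergent in the sense of [1]. Our main theorem counts them by stability.

**Theorem 1 (Barrier law).** *Suppose Assumption A holds and fix $\varepsilon\in(0,V_*)$. There is $b_0=b_0(a,\varepsilon)>0$ such that, for each fixed $b\in(0,b_0)$, whp*

$$
\Big(\frac{b^{-1/3}}{\log^3(1/b)}\Big)^d\ \le\ N(V_*-\varepsilon,b)\ \le\ N(0,b)\ \le\ \Big(b^{-1/3}\log(1/b)\Big)^d .
$$

The following heuristic explains the exponent. Over an angle $\theta$, the rough landscape departs from its linear approximation by about $\theta^{3/2}$. A well with barrier $b$ therefore has width $\theta=b^{2/3}$. The sphere has about $\theta^{-d}$ cells of this width. A cell can hold a well only if its gradient is $O(\sqrt\theta)$, which has probability about $\theta^{d/2}$. This leaves $\theta^{-d/2}=b^{-d/3}$ cells. The difficulty is to show that this expected count is attained whp, and arbitrarily close to the ground state.

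**Remark 1.** Among states of bounded depth, a depth difference $b$ is an LSR energy difference of order $b\,d\sqrt{d/M}$. Take $M=\lceil d\log d\rceil$ and any fixed $K$. Then whp the network has more than $e^{Kd}$ nearly deepest memories with energy barriers $\Omega(d/\sqrt{\log d})$.

Next we describe how such memories are arranged. Call a symmetric matrix $(q_{ij})_{i,j\le k}$ with unit diagonal *ultrametric* if $q_{ij}\ge\min(q_{il},q_{lj})$ for all $i,j,l$. Such a matrix describes a rooted tree in which leaves $i$ and $j$ separate at height $q_{ij}$.

**Theorem 2 (Trees of memories).** *Suppose Assumption A holds. Fix $\varepsilon>0$ and an ultrametric matrix $(q_{ij})_{i,j\le k}$ with off-diagonal entries in $[q_*,1)$. There is $b>0$ such that whp there are memories $x_1,\dots,x_k$ with the following properties.*

(a) *Each $x_i$ has depth at least $V_*-\varepsilon$ and barrier at least $b$.*

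(b) *The overlap of $x_i$ and $x_j$ is within $\varepsilon$ of $q_{ij}$.*

## 4 Discussion

The patterns in Assumption A have no clusters and no hierarchy. Their emergent memories are nevertheless novel, numerous, stable and hierarchical. They also have lower energy than the patterns themselves, since $F(\xi_\mu)=(d-a)/2$ while $\max F$ is of order $M$. Thus none of these properties is, by itself, evidence that a network has learned structure in its data. Theorems 1 and 2 describe what arises from sampling noise alone.

Barriers also constrain retrieval. A mean-shift step moves $x$ to the centroid of its active patterns, and $F\ge F(x)$ along the connecting segment. Retrieval therefore stays in the connected component of the superlevel set in which it starts.

Finally, Theorem 1 is compatible with marginal stability [11]. The barrier scale $b_0$ may shrink as the tolerance $\varepsilon$ shrinks. What remains unchanged is the exponent $1/3$.

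## 5 Conclusion

For random spherical patterns at large load and squared kernel radius $d-a$, exact storage in the LSR energy coexists with a spin-glass phase. The nearly deepest emergent memories contain ultrametric trees of every finite height. Their number at small barrier $b$ is $b^{-(1/3+o(1))d}$.

## References

[1] B. Hoover, Z. Shi, K. Balasubramanian, D. Krotov, P. Ram. Dense associative memory with Epanechnikov energy. NeurIPS, 2025. arXiv:2506.10801.

[2] D. Krotov, J. Hopfield. Dense associative memory for pattern recognition. NeurIPS, 2016.

[3] D. Amit, H. Gutfreund, H. Sompolinsky. Statistical mechanics of neural networks near saturation. *Ann. Phys.* 173, 1987.

[4] A. Ali, J. Boursier, H.-B. Chen, F.-H. Ho, V. Issa, J.-C. Mourrat. Free energy of the Hopfield model. arXiv:2611.03306.

[5] K. Balasubramanian, Z. Shi. Intrinsic associative memory on Riemannian manifolds: curvature, capacity, and emergent modes. arXiv:2609.35948.

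[6] T. Petrova, E. Polyachenko, R. State. Geometric entropy and retrieval phase transitions in continuous thermal dense associative memory. arXiv:2604.07401.

[7] W.-K. Chen, A. Sen. Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed $p$-spin models. *Comm. Math. Phys.* 350, 2017.

[8] A. Jagannath, I. Tobasco. Low temperature asymptotics of spherical mean field spin glasses. *Comm. Math. Phys.* 352, 2017.

[9] E. Subag. Following the ground states of full-RSB spherical spin glasses. *Comm. Pure Appl. Math.* 74, 2021.

[10] B. Huang, M. Sellke. A constructive proof of the spherical Parisi formula. arXiv:2311.15495.

[11] M. Sellke. On marginal stability in low temperature spherical spin glasses. arXiv:2409.15728.

[12] A. Auffinger, G. Ben Arous, J. Černý. Random matrices and complexity of spin glasses. *Comm. Pure Appl. Math.* 66, 2013.

[13] E. Subag. The complexity of spherical $p$-spin models: a second moment approach. *Ann. Probab.* 45, 2017.

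[14] A. Maillard, G. Ben Arous, G. Biroli. Landscape complexity for the empirical risk of generalized linear models. arXiv:1912.02143.

[15] A. Montanari, K. Zhou. Which exceptional low-dimensional projections of a Gaussian point cloud can be found in polynomial time? arXiv:2406.02970.

[16] S. Chatterjee. A generalization of the Lindeberg principle. *Ann. Probab.* 34, 2006.

[17] V. Chernozhukov, D. Chetverikov, K. Kato. Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.* 41, 2013.

[18] J.-P. Kahane. *Some Random Series of Functions*, 2nd ed. Cambridge, 1985.

[19] K. Huang, X. Fu, N. Sidiropoulos. On convergence of Epanechnikov mean shift. AAAI, 2018.

[20] G. Ben Arous, A. Guionnet. Large deviations for Wigner's law and Voiculescu's non-commutative entropy. *Probab. Theory Related Fields* 108, 1997.

[21] R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.

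## Appendix A: Limitations

The results concern one pattern distribution and the window $2/\beta=d-a$. The load $M/d$ must diverge, though it may do so arbitrarily slowly. The barrier $b$ is fixed before $d\to\infty$, so memories with vanishing normalized barriers are not counted.

Theorem 2 shows that certain overlap matrices occur, but it does not exclude others. We do not determine which memory is retrieved from a random query. We make no claim about the log-sum-exp energy.

## Appendix B: Proofs

Constants $c,C$ depend only on $a$ unless indicated otherwise. All auxiliary parameters are fixed as $d\to\infty$, and $o(1)$ terms are uniform over states. We may assume $\varepsilon<1$. We use standard net bounds and the inequalities of Dudley, Bernstein and Sudakov–Fernique, together with Gaussian concentration [21].

### B.1 Proof of Proposition 1

Along a minimizing sequence, $\phi(0)$ is bounded because $\nu_1>0$. Helly's theorem and Fatou's lemma give a minimizer $\phi$, which is unique by strict convexity. As in [7, 8], we examine the first variation

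$$
J(\psi)=\nu_1\psi(0)+\int_0^1(\nu''-\phi^{-2})\psi .
$$

Minimality gives $J(\psi)\ge0$ for every admissible $\psi$, and rescaling $\phi$ gives $J(\phi)=0$. By convexity these conditions are also sufficient. Taking $\psi=1$ shows that $\int\phi^{-2}<\infty$. Put

$$
\Gamma(q)=\nu'(q)-\int_0^q\phi^{-2},\qquad\Lambda(s)=\int_s^1\Gamma,\qquad\Upsilon=(\nu'')^{-1/2}.
$$

Then $J(\psi)=\Gamma(1)\psi(1)-\int\Gamma\psi'$. For $\psi_s(q)=1-\max(q,s)$ we have $J(\psi_s)=\Lambda(s)$ and $\phi=\phi(1)+\int\psi_s\,\pi(ds)$. Therefore

$$
\Lambda\ge0,\qquad\Lambda=0\text{ on }\operatorname{supp}\pi,\qquad\phi(1)\Gamma(1)=0,\qquad\Lambda''=\phi^{-2}-\Upsilon^{-2}.
$$

By (3), $\Upsilon$ is decreasing on $[0,1)$, and $\Upsilon''(q)$ has the sign of

$$
\Theta_t(q)=y^2+(4-2q)y-2-q^2,\qquad y=t^2\,\frac{1-q}{1+q}.
$$

This expression decreases in $q$, increases in $t$, and is negative near $q=1$.

**The support contains an interval.** First, the support accumulates at $1$. Otherwise $\phi$ is affine near $1$, and $\int\phi^{-2}<\infty$ forces $\phi(1)>0$. Then $\Lambda(1)=\Lambda'(1)=0$ and $\Lambda''\to-\infty$ at $1$, contradicting $\Lambda\ge0$.

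Now suppose two points of the support bound a gap on which $\Upsilon$ is strictly concave. At both endpoints $\Lambda=\Lambda'=0$ and $\Lambda''\ge0$, so $\phi\le\Upsilon$ there. Since $\phi$ is affine on the gap, $\phi<\Upsilon$ inside it. Then $\Lambda''>0$ inside, which is impossible because $\Lambda'$ vanishes at both ends.

So the support contains a maximal interval $[q_*,1)$, on which $\Gamma=0$ and $\phi=\Upsilon$. We have $q_*>0$ because $\Gamma(0)=\nu_1>0$. For $q\ge q_*$, the restriction of $\phi$ to $[0,q]$ satisfies the same optimality conditions for $V_*(q)$. This proves (6).

**Connectedness.** The function $q\nu''-\nu'$ increases from $-\nu_1$ to $\infty$, so it has a unique root $q_0$.

If $\Theta_t(q_0)\le0$, then $\Upsilon(\max(q,q_0))$ is admissible. Its $\Gamma$ is nonnegative and vanishes on $[q_0,1]$. It is therefore the minimizer, which gives the stated formula. Conversely, if the support is $[q_*,1)$, then $\phi$ is constant on $[0,q_*]$. The equation $\Gamma(q_*)=0$ gives $q_*=q_0$, and concavity gives $\Theta_t(q_0)\le0$.

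By (3), the ratio $\nu'(q)/\nu''(q)=\int_{-1}^q\nu''(s)/\nu''(q)\,ds$ decreases in $t$, and hence so does $q_0$. Thus $\Theta_t(q_0)$ increases continuously to $\infty$ with $t$.

The derivative of $t\mapsto\mathbb E[Z\mid Z>t]$ lies in $(0,1)$, so by (2) $t$ increases to $\infty$ with $a$. At $a=0$ we have $t<2/3$, because $\mathbb E[Z\mid Z>2/3]<4/3$. There $\Theta_t(q_0)\le t^4+4t^2-2<0$. This gives $a_c\in(0,\infty)$. ∎

### B.2 Reduction to the Gaussian model

For $u\in\mathbb S$, set

$$
X(u)=\frac1{\sqrt{Md}}\sum_\mu\Big[(\langle\xi_\mu,u\rangle-t)_+-\mathbb E(\langle\xi_\mu,u\rangle-t)_+\Big].
$$

Both $X$ and $H$ have sub-Gaussian increments with constant $C\|u-v\|/\sqrt d$. For fixed $\eta\in(0,1/2)$, Dudley's tail bound gives, whp and for both processes,

$$
\sup_{\|u-v\|\le\eta}|X(u)-X(v)|\le C\eta\sqrt{\log(1/\eta)},\qquad\sup|X|\le C.\tag{7}
$$

**Lemma 1.** *There are numbers $\rho_d\to\rho$ and $\eta_d\to0$, and functions $\Omega_d\ge0$ that vanish at $\rho_d$ and are monotone on each side of it, such that whp*

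$$
V(su)=X(u)-\Omega_d(s)+o(1)\qquad(u\in\mathbb S,\ |s-\rho_d|\le\eta_d).
$$

*Outside this annulus, $V\to-\infty$ uniformly in probability. In particular $V(su)\le X(u)+o(1)$ for all $s\ge0$.*

*Proof.* Let $z=\langle\xi_1,u\rangle$, which has a log-concave density. Then $\Psi(r)=\mathbb E(z-r)_+$ is log-concave and nonincreasing. Hence

$$
f_d(s):=\mathbb EF(su)/M=s\,\Psi\big(\tfrac s2+\tfrac a{2s}\big)
$$

is strictly log-concave where it is positive. The same argument applies to $f$. Since $f_d\to f$ locally uniformly, the maximizer $\rho_d$ of $f_d$ tends to $\rho$. Put $\Omega_d(s)=\sqrt{M/d}\,(f_d(\rho_d)-f_d(s))/\rho$. This tends to $\infty$ uniformly outside any fixed neighborhood of $\rho$.

On a fixed ball $\|x\|\le R_0$, the process $(F-\mathbb EF)/(\rho\sqrt{Md})$ also satisfies (7). It equals $X(u)$ at $x=\rho u$. This proves the lemma inside the ball, provided $\eta_d\to0$ slowly enough.

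For $s\ge R_0$, each term of $F(su)$ is at most

$$
\tfrac12z^2\,\mathbf 1\{z>R_0/2\}\le z^2-\min(z^2,R_0^2/8).
$$

The empirical means of the two terms on the right converge uniformly in $u$. For the first this is sub-Gaussian covariance estimation, and for the second it is Dudley's bound for a Lipschitz function. So for large $R_0$, whp $F\le Mf(\rho)/2$ outside the ball. ∎

A *test* on $\mathbb R^{\mathcal T}$ is a finite list of inequalities $\langle\ell,y\rangle\ge c$ with $\|\ell\|_1\le2$. Given a family of tests, let $\#_\eta(y)$ be the number that $y$ passes when every threshold $c$ is lowered by $\eta$.

**Lemma 2.** *Fix $K\ge1$ and $\eta\in(0,1]$. Suppose that $|\mathcal T|$, the number of tests, and the length of each test are at most $e^{Kd}$. Let $Y,Y'$ be, in either order, one of the following pairs:*

(i) *the restrictions of $X$ and $H$ to a deterministic set $\mathcal T\subset\mathbb S$;*

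(ii) *two centered Gaussian vectors with variances $O(1/d)$, whose covariances differ entrywise by at most $c_0\eta^3/(K^2d)$, where $c_0$ is a small absolute constant.*

*Then, under any coupling, $\#_\eta(Y')\ge e^{-\eta d}\,\#_0(Y)$ whp. The probability bound is uniform over deterministic families of tests.*

*Proof.* Write test $i$ as $\{\langle\ell_{ij},y\rangle\ge c_{ij}\}_j$. Put $\tau=8K/\eta$ and

$$
\Phi(y)=\frac1d\log\sum_i\Big(1+\sum_je^{-\tau d(\langle\ell_{ij},y\rangle-c_{ij}+\eta/2)}\Big)^{-1}.
$$

A passed test contributes at least $1/2$ to the sum. A test that fails after relaxation contributes at most $e^{-4Kd}$. Thus

$$
\tfrac12\#_0(y)\le e^{d\Phi(y)}\le\#_\eta(y)+e^{-3Kd}.
$$

It suffices to show that $|\Phi(Y)-\Phi(Y')|\le\eta/2$ whp.

The function $d\Phi$ is a composition of affine and log-sum-exp maps. By the chain rule, for $k\le3$ the absolute values of the $k$-th partial derivatives of $\Phi$ sum to at most $C\tau^kd^{k-1}$.

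In case (ii), differentiate $\mathbb E\Phi(\sqrt s\,Y+\sqrt{1-s}\,Y')$ with independent copies and integrate by parts. A covariance discrepancy $\gamma/d$ gives $|\mathbb E\Phi(Y)-\mathbb E\Phi(Y')|\le C\tau^2\gamma$, which is at most $\eta/4$. The Gaussian Poincaré inequality gives $\operatorname{Var}\Phi=O(1/d)$, and the claim follows.

In case (i), define $X_T$ by replacing $(z-t)_+$ with $\min((z-t)_+,T)$. The removed part has sub-exponential norm tending to $0$ as $T\to\infty$, uniformly in $d$. By Bernstein's inequality, $\max_{\mathcal T}|X-X_T|\le\eta/6$ whp for large $T$. After shifting thresholds and replacing $\eta$ by $\eta/3$, it suffices to treat $X_T$.

Two-dimensional projections of $\xi_1$ converge to Gaussians. So the covariances of $X_T$ and $H$ differ by at most $\gamma/d$, with $\gamma$ arbitrarily small for large $T$ and $d$. Also, $X_T$ is a sum of $M$ independent centered vectors, each of sup norm at most $T/\sqrt{Md}$. In the same interpolation, Taylor expansion in each summand replaces integration by parts. The additional error is at most

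$$
CM\,(T/\sqrt{Md})^3\,\tau^3d^2=C\,T^3\tau^3\sqrt{d/M}=o(1).
$$

The Efron–Stein inequality gives $\operatorname{Var}\Phi(X_T)=O(1/d)$, which completes the proof. ∎

### B.3 Proof of Proposition 2

**(a)** With probability at least $1-M^2e^{-d/8}$, distinct patterns have inner product below $d/2$. Their squared distance then exceeds $2/\beta$, so each pattern is a memory.

For the Hessian we recall an observation from [19]. We have $F=\max_SF_S$, where

$$
F_S(x)=\sum_{\mu\in S}\big(\langle\xi_\mu,x\rangle-(\|x\|^2+a)/2\big).
$$

A memory $x$ locally maximizes every $F_S$ that attains this maximum at $x$, so it is the centroid of each such $S$. If $x$ lay on the support boundary of $\xi_\mu$, we could include or omit $\mu$. This would force $\xi_\mu=x$, a contradiction. Hence $F=F_S$ near $x$, with Hessian $-|S|I$.

**(b)** The norm is given by Lemma 1. The active patterns lie in a half-space with threshold $t+o(1)$. Their number follows from the Vapnik–Chervonenkis uniform law for half-spaces, since $M/d\to\infty$.

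**(c)** For an integer $D$, put

$$
\delta=D^{-1/2},\qquad L=\sum_{p\le D}H_p,\qquad W=H-L .
$$

Let $n$ and $\omega=\nu-n$ be the mixtures of $L$ and $W$. We keep this notation below.

By (4), $\omega'(1)\asymp\delta$. Sudakov–Fernique then gives $\sup|W|\le C\sqrt\delta$ whp. Replacing $\nu$ by $n$ lowers the functional in (5) by a factor of at most $1+\omega'(1)/\nu_1$. By the Fact, for each fixed $q$, whp

$$
\Big|\max_{\|x\|^2=q}L(x)-V_*(q)\Big|\le C\delta.\tag{8}
$$

Letting $D$ grow shows that $\max H\to V_*$ in probability. Lemma 2 on a fine net, together with (7), gives the same limit for $\max X$. Lemma 1 then gives it for $\max V$. ∎

### B.4 Many nearly optimal points with small gradient

Write $\nabla_{\mathbb S}$ for the spherical gradient.

**Lemma 3.** *Fix $\varepsilon$ and a matrix $(q_{ij})$ as in Theorem 2. There is $c_\varepsilon>0$ such that, for every sufficiently large $D$, whp there are sets $\mathcal U_1,\dots,\mathcal U_k\subset\mathbb S$, depending only on $L$, with the following properties.*

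(a) *Each $\mathcal U_i$ is $\sqrt\delta$-separated, has diameter at most $1/2$, and has at least $\delta^{-c_\varepsilon d}$ points.*

(b) *Each $u\in\mathcal U_i$ satisfies $L(u)\ge V_*-\varepsilon/4$ and $\|\nabla_{\mathbb S}L(u)\|\le\sqrt\delta/2$.*

(c) *For $u\in\mathcal U_i$ and $u'\in\mathcal U_j$, we have $|\langle u,u'\rangle-q_{ij}|\le\varepsilon/4$.*

*Proof.* We choose a small $w>0$, then a large $D$, then a small step size $h$.

By Sudakov–Fernique, whp $\sup_{\mathbb S}|H_p|\le2\sqrt{p\nu_p}$ for all $p\le D$. A symmetric multilinear form on Euclidean space has the same norm as its polynomial. Hence, on the unit ball,

$$
\|\nabla^jL\|_{\rm op}\le CD^6\qquad(j\le4).\tag{9}
$$

**Step 1: three independent random matrices.** Fix $m$ with $q=\|m\|^2\in[q_*,1]$, and a unit vector $e\perp m$. Put $\sigma=1-q+1/D$. Derivatives of $n$ are evaluated at $q$. By (4),

$$
n''\asymp\sigma^{-1/2},\qquad n'''\asymp\sigma^{-3/2}.
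$$

On $\{m,e\}^\perp$, consider the quadratic forms

$$
A_1(v)=\nabla^2L(m)[v,v],\quad A_2(v)=\nabla^3L(m)[m,v,v],\quad A_3(v)=\nabla^3L(m)[e,v,v].
$$

Normalize the Gaussian orthogonal ensemble (GOE) to have limiting spectrum $[-2,2]$. The degree-$p$ part of $A_1$ is a GOE multiplied by $(p(p-1)\nu_pq^{p-2})^{1/2}$. By homogeneity, the degree-$p$ part of $A_2$ is $p-2$ times that of $A_1$. In a basis adapted to $m$ and $e$, the form $A_3$ involves different tensor entries. Gaussian regression therefore gives independent GOE forms $G_1,G_2,G_3$ with

$$
A_1=\sqrt{n''}\,G_1,\qquad A_2=\frac{qn'''}{n''}A_1+\kappa\sqrt{n''}\,G_2,\qquad A_3=\sqrt{n'''}\,G_3.\tag{10}
$$

Here $\kappa^2$ is the variance of $p$ under weights proportional to $p(p-1)\nu_pq^{p-2}$, $p\le D$. Let $N=\max(1,\lfloor1/(8\sigma)\rfloor)$. By (4), each of the blocks $(N,2N]$ and $(4N,8N]$ has normalized weight at least $c$. Hence $\kappa\ge c/\sigma$.

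We claim that whp, for all $(m,e)$ and either choice of sign, there is a subspace of $\{m,e\}^\perp$ of dimension at least $cw^{3/2}d$ whose unit vectors satisfy

$$
\big\|\Pi(\nabla^2L-2\sqrt{n''})v\big\|\le2w\sqrt{n''},\qquad\pm G_2(v)\ge cw^{3/4},\qquad G_3(v)\le-cw^{3/4}.\tag{11}
$$

Here $\Pi$ is the projection onto $\{m,e\}^\perp$.

To prove this, recall that a GOE spectral measure leaves a fixed weak neighborhood of the semicircle law with probability $e^{-\Omega(d^2)}$ [20]. For fixed $(m,e)$, take $d_1=\lfloor cw^{3/2}d\rfloor$ eigenvectors of $G_1$ with eigenvalues within $w$ of $2$. On their span, $G_2$ is a GOE scaled by $\sqrt{d_1/d}$. So at least a tenth of the eigenvalues of $\pm G_2$ on this span exceed $\sqrt{d_1/d}$. Restrict to the corresponding eigenvectors and repeat with $-G_3$.

The failure probability is $e^{-c_wd^2}$. As in [9], this allows a union bound over a fixed-mesh net of pairs $(m,e)$. By (9), a fine enough net gives (11) for all pairs, at the loss of two dimensions.

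**Step 2: a step that keeps the gradient small.** Write $\nabla L(m)=\lambda m+g$ with $g\perp m$, and put $\chi=\lambda/\sqrt{n''}$. Call $m$ *good* if

$$
|\chi-2|\le w,\qquad\|g\|^2\le w^2\sqrt\sigma .
$$

At a good point take $e=g/\|g\|$, or any $e$ if $g=0$. In (11), choose the sign $+$ if $\chi\le2$ and the sign $-$ otherwise. Let $v$ be any unit vector in the resulting subspace that is also orthogonal to $\nabla^2L\,m$ and $\nabla^2L\,e$. Then $\|(\nabla^2L-\lambda)v\|\le3w\sqrt{n''}$.

Set $m^+=m+\sqrt h\,v$, so that $\|m^+\|^2=q+h$. We have

$$
\nabla L(m^+)=\nabla L(m)+\sqrt h\,\nabla^2L\,v+\tfrac h2\nabla^3L[v,v,\cdot\,]+O_D(h^{3/2}).
$$

Also $\|g^+\|\le\|\nabla L(m^+)-\lambda m^+\|$. By the choice of $v$, the terms of order $\sqrt h$ vanish in the following expansions, which hold up to $O_D(h^{3/2})$:

$$
\begin{aligned}
L(m^+)-L(m)&=\tfrac h2A_1(v)\ \ge\ h(1-w)\sqrt{n''},\\
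\|g^+\|^2-\|g\|^2&\le h\|(\nabla^2L-\lambda)v\|^2+h\|g\|A_3(v),\\
\lambda^+-\lambda&=\tfrac hq\big(A_1(v)-\lambda+\tfrac12A_2(v)\big).
\end{aligned}\tag{12}
$$

By (10), the last line gives

$$
\chi^+-\chi=h\Big[\frac{A_1(v)-\lambda}{\sqrt{n''}}\Big(\frac1q+\frac{n'''}{2n''}\Big)+\frac{\kappa\,G_2(v)}{2q}\Big]+O_D(h^{3/2}).
$$

The first term in brackets has absolute value at most $Cw/\sigma$. The second has the chosen sign and absolute value at least $cw^{3/4}/\sigma$. For small $w$ and $h$, $\chi$ therefore moves in the chosen direction by $O_D(h)$, and $|\chi^+-2|\le w$.

If $\|g\|\ge w\sigma^{1/4}/2$, the right side of the second line of (12) is at most

$$
h\,(Cw^2-cw^{7/4})\,\sigma^{-1/2}\le-hw^2\sigma^{-1/2}.
$$

The permitted bound $w^2\sqrt\sigma$ decreases only by $\frac12hw^2\sigma^{-1/2}+O_D(h^2)$. If instead $\|g\|<w\sigma^{1/4}/2$, an increase of $O_D(h)$ cannot violate the bound. In both cases $m^+$ is good.

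**Step 3: a good starting point.** Choose rationals $q_*<q_-<q_+<1$, with $q_--q_*$ and $1-q_+$ small in terms of $\varepsilon$. Let $m_0$ maximize $L$ on $\{\|m\|^2=q_-\}$. Then $g=0$ at $m_0$.

The function $j(q)=L(\sqrt{q/q_-}\,m_0)$ has $j'(q_-)=\lambda/2$. Because $q_-<1$, the bounds on $H_p$ bound $j''$ near $q_-$ independently of $D$. By (8),

$$
j(q_-)\ge V_*(q_-)-C\delta,\qquad j(q_-\pm\sqrt\delta)\le V_*(q_-\pm\sqrt\delta)+C\delta .
$$

Together with (6), this gives $\lambda=2\sqrt{\nu''(q_-)}+O_\varepsilon(\sqrt\delta)$. So $m_0$ is good for large $D$.

Any sequence of the steps above from $m_0$ to the unit sphere ends at a point $u$ with $\|\nabla_{\mathbb S}L(u)\|\le w\sqrt\delta$ and

$$
L(u)\ge V_*(q_-)-C\delta+(1-w)\int_{q_-}^1\sqrt{n''}-O_D(\sqrt h).
$$

By (6) and monotone convergence, $u$ satisfies (b) for our choice of parameters.

**Step 4: branching.** Use $\|m\|^2$ as time. Take $h$ so that $q_+$, $1$, and the finitely many times $s_l$ used below lie in $q_-+h\mathbb Z$. Clip the off-diagonal entries $q_{ij}$ to $[q_-,q_+]$ and round them down to this grid. This preserves ultrametricity.

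Run $k$ paths from $m_0$ until time $q_+$. Paths $i$ and $j$ share their increments until time $q_{ij}$. Every new increment is chosen orthogonal to $m_0$ and to all increments already chosen, which costs only $O(k/h)$ dimensions. The endpoints $m_1,\dots,m_k$ have the rounded values $q_{ij}$ as their inner products.

Continue each path to time $1$ with orthogonal increments. Now choose each $v$ uniformly on the unit sphere of the available subspace, whose dimension is at least $c_wd$. Every possible endpoint $u$ is at distance $\sqrt{1-q_+}$ from $m_i$. This gives (c) and the diameter bound.

It remains to show that $u$ is spread out. Fix $x\in\mathbb S$. Let $r_l=2^{-l}\sqrt{1-q_+}$ and $s_l=1-r_l^2$, and consider those $l\ge0$ with $r_l\ge4\sqrt\delta$. There are at least $\frac12\log(1/\delta)$ of them. Put

$$
z_l=x-m(s_l),\qquad\Delta_l=m(s_{l+1})-m(s_l).
$$

If $\|u-x\|\le\sqrt\delta$, then orthogonality of the increments gives, for each such $l$,

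$$
\|z_l\|\le2r_l,\qquad\langle z_l,\Delta_l\rangle\ge\|\Delta_l\|^2-\sqrt\delta\,\|\Delta_l\|\ge r_l^2/2 .
$$

Given the path up to time $s_l$, the variable $\langle z_l,\Delta_l\rangle$ is a martingale sum with sub-Gaussian variance proxy at most $\|z_l\|^2r_l^2/(c_wd)$. So each displayed event has conditional probability at most $e^{-c_wd/32}$. Therefore

$$
\mathbb P\big(\|u-x\|\le\sqrt\delta\big)\le\delta^{c_wd/64}.
$$

Let $\mathcal U_i$ be a maximal $\sqrt\delta$-separated set of possible endpoints. Its $\sqrt\delta$-balls cover all endpoints, so $|\mathcal U_i|\ge\delta^{-c_wd/64}$. ∎

### B.5 From small gradients to wells

For small $b$, set

$$
\theta=b^{2/3},\qquad D=\lceil\log^4(1/\theta)\rceil,\qquad R=\delta/\log(1/\delta).
$$

Caps and circles on $\mathbb S$ refer to geodesic distance. Fix a deterministic maximal $3\theta$-separated set $\mathcal N\subset\mathbb S$. For $u\in\mathcal N$, let $\mathcal C_u$ be the set of points at distance $\theta$ from $u$, and fix a $\theta^2$-net of $\mathcal C_u$. The *well test* at $u$ is

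$$
y(u)\ge V_*-\varepsilon/4,\qquad y(u)-y(v)\ge5b\quad\text{for all }v\text{ in this net}.
$$

**Lemma 4.** *In the setting of Lemma 3, for small $b$, whp the following holds for each $i$. The process $H$ passes the well test, relaxed by $b$, at no fewer than $e^{-d}(\delta^2/\theta)^{d/2}$ points of $\mathcal N$ within distance $R$ of $\mathcal U_i$.*

*Proof.* The second derivative of $L$ along a unit-speed great circle has variance $(n'(1)+3n''(1))/d\le C/(\delta d)$. By (9) and a net of size $D^{Cd}$, whp all these second derivatives are at most $C\sqrt{\log(1/\delta)/\delta}$ in absolute value.

Condition on an $L$ satisfying this bound and Lemma 3. Then $\|\nabla_{\mathbb S}L\|\le\sqrt\delta$ throughout the cap of radius $R$ around each point of $\mathcal U_i$. Only $W$ remains random. By (4), for $0<s\le\delta$,

$$
\omega'(1)-\omega'(\cos s)\asymp\sum_{p>D}p\nu_p\min(1,ps^2)\asymp s.\tag{13}
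$$

**One point.** Let $u\in\mathcal N$ lie in one of these caps. The mean-square gradient $\nabla_{\mathbb S}W(u)$ has covariance $\omega'(1)I/d$ on $u^\perp$.

Put $N=\lceil\theta^{-2}\rceil$, which exceeds $D$. Let $\zeta=\sum_{N<p\le2N}H_p(u)$, and let $\omega_0$ be the mixture of this block. Then $\omega_0(1)\asymp b^2$ and $\omega_0(\cos\theta)\le\frac23\omega_0(1)$. Gaussian regression gives

$$
W(v)=\frac{\omega_0(\langle u,v\rangle)}{\omega_0(1)}\,\zeta+\frac{\omega'(\langle u,v\rangle)}{\omega'(1)}\,\langle\nabla_{\mathbb S}W(u),v\rangle+\widetilde W(v),
$$

where $\zeta$, $\nabla_{\mathbb S}W(u)$ and $\widetilde W$ are independent.

Set $r=\omega'(\cos\theta)/\omega'(1)$, which lies in $[\frac12,1]$. For $v,v'\in\mathcal C_u$, (13) gives

$$
\operatorname{Var}\big(\widetilde W(v)-\widetilde W(v')\big)\le\omega'(1)(1-r^2)\frac{\|v-v'\|^2}d\le C\theta\,\frac{\|v-v'\|^2}d .
$$

By Sudakov–Fernique and concentration, $\sup_{\mathcal C_u}\widetilde W\le C_1b$ whp. Let $\mathcal E_u$ be the intersection of three independent events:

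1. $\|\nabla_{\mathbb S}L(u)+r\nabla_{\mathbb S}W(u)\|\le\sqrt\theta$;
2. $\zeta\ge3(C_1+8)b$;
3. $\sup_{\mathcal C_u}\widetilde W\le C_1b$ and $\widetilde W(u)\ge-b$.

For $v\in\mathcal C_u$, the bound on second derivatives gives $L(v)-L(u)\le\langle\nabla_{\mathbb S}L(u),v\rangle+b$. So on $\mathcal E_u$ we have $W(u)\ge0$ and

$$
H(v)-H(u)\le b+\theta^{3/2}-\zeta/3+(C_1+1)b\le-5b .
$$

Thus $\mathcal E_u$ implies the well test at $u$.

Event 2 has probability at least $e^{-Cd}$, and event 3 has probability at least $1/2$. Event 1 asks a Gaussian vector, with coordinate variance of order $\delta/d$, to lie in a ball of radius $\sqrt\theta$ centered within $\sqrt\delta$ of the origin. Bounding its density on that ball gives, for large $d$,

$$
(c\theta/\delta)^{d/2}\le\mathbb P(\mathcal E_u)\le(C\theta/\delta)^{d/2}.
$$

**One cap.** Let $u,u'$ be points of $\mathcal N$ in the same cap, at distance $s\in[3\theta,2R]$. In each coordinate direction orthogonal to both, the two gradients of $W$ have variance $\omega'(1)/d$ and covariance $\omega'(\cos s)/d$. Different coordinates are independent. By (13), the conditional variance of one gradient coordinate given the other is at least $cs/d$. Using event 1 alone,

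$$
\mathbb P(\mathcal E_u\cap\mathcal E_{u'})\le(C\theta/\delta)^{d/2}(C\theta/s)^{d/2}.
$$

The cap contains $N_1\ge(cR/\theta)^d$ points of $\mathcal N$, and at most $(Cs/\theta)^d$ of them lie within distance $s$ of a given one. Let $U$ count the events $\mathcal E_u$ that occur in the cap. Summing over dyadic distances gives

$$
\mathbb EU\ge N_1(c\theta/\delta)^{d/2}\ge2(\delta^2/\theta)^{d/2},\qquad\mathbb EU^2\le N_1(CR/\delta)^{d/2}.
$$

By the Paley–Zygmund inequality,

$$
\mathbb P\big(U\ge(\delta^2/\theta)^{d/2}\big)\ge(cR/\delta)^{d/2}=\big(c/\log(1/\delta)\big)^{d/2}.\tag{14}
$$

**Many caps.** Enlarge each cap around $\mathcal U_i$ by $\theta$, and replace $W$ by an independent copy on each enlarged cap. There are at least $\delta^{-c_\varepsilon d}$ caps. For small $\delta$, this number times the right side of (14) tends to infinity. So whp one cap contains the number of wells in (14).

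Points in different enlarged caps have inner product in $[0,1-\delta/8]$. The replacement therefore changes covariances by at most

$$
\nu(1)(1-\delta/8)^D/d\le Ce^{-\log^2(1/\theta)/8}/d .
$$

The numerator is smaller than any fixed power of $b$ as $b\to0$. Apply Lemma 2(ii) with $\eta=b$ and $K=C\log(1/\theta)$, absorbing $L$ into the thresholds. This returns us to the original $W$ and proves the lemma. ∎

### B.6 Proof of Theorem 1

**Lower bound.** Apply Lemma 4 with $k=1$. Then apply Lemma 2(i), with $\eta=b$, to the deterministic family of relaxed well tests on all of $\mathcal N$. Whp $X$ passes the test relaxed by $2b$ at no fewer than

$$
e^{-2d}(\delta^2/\theta)^{d/2}\ge\big(b^{-1/3}/\log^3(1/b)\big)^d
$$

points $u$. By (7), each of them satisfies $X(u)-X(v)\ge2b$ for every $v\in\mathcal C_u$.

Maximize $V$ over the closed cone of half-angle $\theta$ around $u$. By Lemma 1, the maximum is at least $X(u)-o(1)$, while $V\le X(u)-2b+o(1)$ on the boundary of the cone. The maximizer is therefore an interior point. It is a memory, with depth at least $V_*-\varepsilon$ for small $b$.

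Any path from it to a deeper state must cross the boundary of the cone, so its barrier is at least $b$. Different cones meet only at the origin, so these memories are distinct.

**Upper bound.** Let $C_0$ be a large constant. Choose a small $s$ with $b=5\eta$, where $\eta=C_0s^{3/2}\sqrt{\log(1/s)}$. We first show that two properties hold whp.

*(I) On every unit-speed great-circle arc $\gamma:[-2s,2s]\to\mathbb S$, the function $X\circ\gamma$ is within $\eta$ of the affine interpolation of its endpoint values.*

Along a great circle, the first and second derivatives of $H_p$ have variances $O(p\nu_p/d)$ and $O(p^2\nu_p/d)$. By (4), the interpolation error of $H$ at a given point has variance at most

$$
\frac Cd\sum_p\nu_p\min(ps^2,p^2s^4)\le\frac{Cs^3}d .
$$

Take an $s^2$-net of arcs and evaluation points, of size $(C/s^2)^{2d+1}$. Whp all errors of $H$ on this net are less than $\eta/3$. By Lemma 2(i), those of $X$ are at most $2\eta/3$. Now (7) gives (I).

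*(II) In a fixed $s$-net of $\mathbb S$ of size at most $(C/s)^d$, at most $(C\eta/s^2)^d$ points $u_0$ satisfy $|X(v)-X(u_0)|\le8\eta$ for all $v$ at distance $s$ from $u_0$.*

Consider this condition for $H$, with $9\eta$ in place of $8\eta$, along a $\frac12$-net of tangent directions at $u_0$. Condition on everything except the tangential part of the coefficient vector of $H_1$, which is $N(0,\nu_1I/d)$ on $u_0^\perp$. The values of this vector that satisfy the condition form a set of diameter at most $C\eta/s$. Such a set has probability at most $(C\eta/s)^{d-1}$. Markov's inequality and Lemma 2(i) give (II).

Now let $x$ be a memory counted by $N(0,b)$, and put $u=x/\|x\|$. By Lemma 1, the radial path from $x$ to $\rho_du$ loses only $o(1)$ in depth. Its endpoint cannot be deeper than $x$, so $V(x)=X(u)+o(1)$.

Take any arc as in (I) with $\gamma(0)=u$, oriented so that its affine interpolant $\ell$ is nondecreasing. Following $\rho_d\gamma$ from $0$ to $2s$ loses at most $2\eta+o(1)<b$. Hence $X(\gamma(2s))\le X(u)+o(1)$, and so $0\le\ell(2s)-\ell(0)\le\eta+o(1)$. Using (I) again,

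$$
|X(v)-X(u)|\le4\eta\qquad\text{for all }v\text{ within distance }2s\text{ of }u.\tag{15}
$$

Any net point within distance $s$ of $u$ is therefore counted in (II).

It remains to show that no net point serves two such memories. A memory with active set $S$ has

$$
F=\frac{d-a|S|}2+\frac1{|S|}\sum_{\mu<\mu'\in S}\langle\xi_\mu,\xi_{\mu'}\rangle .
$$

For distinct sets of size at least two, the difference of these values is a nonconstant analytic function on a connected manifold. So almost surely the memories being counted have distinct depths.

Suppose two of them had directions within distance $2s$. Join the shallower one to the deeper one by two radial segments and an arc at radius $\rho_d$. By Lemma 1 and (15), this path loses at most $4\eta+o(1)<b$, a contradiction. Therefore

$$
N(0,b)\le(C\eta/s^2)^d\le\big(Cb^{-1/3}\log^{2/3}(1/b)\big)^d,
$$

which implies the stated bound for small $b$. ∎

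### B.7 Proof of Theorem 2

Take $b$ small enough for Lemma 4 to apply and for $R+\theta\le\varepsilon/8$. Consider all $k$-tuples in $\mathcal N$ whose inner products are within $\varepsilon/2$ of $(q_{ij})$. For each tuple, join its $k$ well tests, relaxed by $b$, into one test. This is a deterministic family of size $e^{O(d)}$.

By Lemmas 3 and 4, whp $H$ passes one of these tests. By Lemma 2(i), whp $X$ passes one after a further relaxation by $b$.

The cone argument of B.6 turns the points of that tuple into memories with depth at least $V_*-\varepsilon$ and barrier at least $b$. Each direction moves by at most $\theta$, so all overlaps remain within $\varepsilon$ of $(q_{ij})$. ∎
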